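# Short Resamples Mend Trustworthy Variational Bayes: A Counterexample and an Elementary Coverage Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayes (VB) is fast, but its credible intervals are often too short. Liu and Li (2025) widen them by tempering the likelihood, with a power chosen by a sample-splitting bootstrap. Their main theorem asserts that the resulting intervals have asymptotically nominal coverage. We show that this theorem is false as stated: it fails for each of their two algorithms, in conjugate exponential models that satisfy all of their assumptions. We then prove its conclusion for a modified procedure that uses short resamples. The proof needs only a birthday bound, second moments and the triangle inequality, and it dispenses with their Donsker and Hadamard differentiability assumptions. For grid search in root-$n$ problems, it suffices to reduce the resample size from $n/2$ to, for example, $\lfloor n^{1/3}\rfloor$.

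*Keywords:* variational Bayes, fractional posterior, coverage calibration, $m$ out of $n$ bootstrap, counterexample

## 1 Introduction

Variational Bayes replaces posterior sampling by optimization. The usual price is an understated posterior spread, so that credible intervals miss the truth too often (Wang and Blei, 2019).

Liu and Li (2025), hereafter LL, propose a remedy called Trustworthy Variational Bayes (TVB). They raise the likelihood to a power $\omega$, estimate the coverage at each $\omega$, and select a value whose estimated coverage is nominal. Their Theorem 2 asserts that the true coverage then tends to the nominal level. The argument uses a bootstrap empirical process, the functional delta method, smoothed indicators and $M$-estimation theory.

**That statement has no proof, simple or otherwise, because it is false.** The coverage estimate compares intervals built from one half of the data with a point estimate from the other half. The discrepancy between the halves has the same order as the interval width. The estimate therefore stays random in the limit.

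This paper proves two results. Theorem 1 obtains LL's conclusion for a modified procedure, by a short and elementary argument. Theorem 2 shows that the original procedure does not have this property. Theorem 1 is thus a corrected statement and should not be read as a proof of the original.

Section 2 records LL's procedure and claim, and Section 3 describes the modification. Section 4 states the corrected theorem, and Section 5 gives the counterexamples. Section 6 discusses the scope of the results. All proofs are in Section 7.

## 2 Preliminaries on Trustworthy Variational Bayes

Let $\mathbf X=(X_1,\dots,X_n)$ be i.i.d. from $P_\theta$, with $n$ even. The target is $t=h(\theta)$ for a continuous real function $h$, and the nominal level is $\gamma=1-\alpha\in(0,1)$.

Given a sample $\mathbf S$ and $\omega\in(0,1]$, fractional VB (Yang et al., 2020) approximates the posterior formed with the $\omega$th power of the likelihood. Write $\hat t_\omega(\mathbf S)$ for $h$ evaluated at the variational mean. Write $C_\omega(\mathbf S)=[L_\omega(\mathbf S),U_\omega(\mathbf S)]$ for the level-$\gamma$ credible interval. Its coverage at sample size $n$ is
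$$c_n(\omega)=\mathbb P\{t\in C_\omega(X_1,\dots,X_n)\}.$$
The candidate set $\Omega$ is either a fixed finite grid or an interval $[\delta,1]$ with $0<\delta<1$.

### 2.1 The Original Procedure

Split $\mathbf X$ at random into halves $\mathbf X_1,\mathbf X_2$. Draw $B$ resamples $\mathbf S_b$ of size $n/2$ from $\mathbf X_2$ with replacement, and set
$$\hat c(\omega)=\frac1B\sum_{b=1}^B\mathbf 1\{\hat t_\omega(\mathbf X_1)\in C_\omega(\mathbf S_b)\}.\tag{1}$$
Both of LL's algorithms use a new split for each evaluation of $\hat c$.

- *Algorithm 1* starts at $\omega=1$. At iteration $k=0,1,\dots$ it stops if $\hat c(\omega)>\gamma-\epsilon$. Otherwise it adds $\kappa_k\{\hat c(\omega)-\gamma\}$ to $\log\omega$, where $\kappa_k>0$, until an iteration budget is exhausted. We keep the iterates in $[\delta,1]$ by truncation, which never occurs if the budget is fixed and $\delta$ is small enough.
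- *Algorithm 2* minimizes $|\hat c(\omega)-\gamma|$ over a finite grid.

### 2.2 The Coverage Claim

LL's five assumptions are as follows.

- **(LL1)** $\hat t_\omega(\mathbf X)\to t$ in probability for each $\omega\in(0,1]$.
- **(LL2)** The class $\mathcal F=\{f_\omega=p_\theta^\omega:0<\omega\le1\}$ is Donsker, and its classes of small differences are measurable. Here $p_\theta$ is the density of one observation, including any latent variable.
- **(LL3)** With $\sigma(x)=(1+e^{-kx})^{-1}$, the map from the empirical measure to the function $\omega\mapsto\sigma(t-L_\omega)\sigma(U_\omega-t)$ is Hadamard differentiable at $P_\theta$.
- **(LL4)** The convergence in (LL1) is uniform over $\Omega$.
- **(LL5)** For each level $\gamma$, exactly one $\omega^*\in\Omega$ has $\lim_n c_n(\omega^*)=\gamma$. The family $\{c_n\}$ is equicontinuous on $(0,1]$.

Their Theorem 2 claims that, under (LL2)–(LL5), the output $\hat\omega$ of either algorithm has nominal coverage as $n,B\to\infty$. This can mean either
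$$c_n(\hat\omega)\xrightarrow{P}\gamma\tag{P}$$
or, accounting for the dependence between $\hat\omega$ and the data,
$$\mathbb P\{t\in C_{\hat\omega}(\mathbf X)\}\to\gamma.\tag{J}$$
We treat both the plug-in statement (P) and the joint statement (J).

## 3 Calibration via Short Resamples

Choose an even calibration size $N\le n$, a resample size $l$, and a slack $\tau\ge0$. Let $\Omega_l=\Omega$ if $\Omega$ is finite, and let $\Omega_l=\{\delta^{j/l}:j=0,\dots,l\}$ otherwise. Put $m=|\Omega_l|$.

Select $N$ observations uniformly at random, once. For each $\omega\in\Omega_l$, split them at random into halves $\mathbf X_1,\mathbf X_2$. Draw $B$ resamples $\mathbf S_b$ **of size $l$** from $\mathbf X_2$ with replacement, and set
$$\tilde c(\omega)=\frac1B\sum_{b=1}^B I_\omega(\mathbf S_b),\qquad I_\omega(\mathbf S)=\mathbf 1\{\operatorname{dist}(\hat t_\omega(\mathbf X_1),C_\omega(\mathbf S))\le\tau\}.\tag{2}$$
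The estimator (1) is the case $(N,l,\tau)=(n,n/2,0)$.

Finally, select $\hat\omega\in\Omega_l$ from this table so that
$$|\tilde c(\hat\omega)-\gamma|\le\min_{\omega\in\Omega_l}|\tilde c(\omega)-\gamma|+\epsilon,\tag{3}$$
and report $C_{\hat\omega}(\mathbf X)$, computed from all $n$ observations.

### 3.1 Strategy I: Sequential Update

Use LL's recursion with $\tilde c$, reading the table at the mesh point nearest to each iterate. Stop and return that point when $|\tilde c-\gamma|\le\epsilon$. If the budget runs out, use Strategy II. The two-sided stopping rule and this fallback guarantee (3).

### 3.2 Strategy II: Grid Search

Minimize $|\tilde c-\gamma|$ over $\Omega_l$. This gives (3) with $\epsilon=0$.

### 3.3 Related Literature

Calibration of intervals by estimated coverage goes back at least to Loh (1987). Syring and Martin (2019) apply it to the power in a Gibbs posterior. They compute the reference estimate from the same sample that they resample, so the discrepancy between halves does not arise. Sugasawa (2026) accelerates their method. Tanaka (2026) selects the power by variance matching, and proves nominal coverage under a central limit theorem and a posterior quantile expansion.

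The idea behind our repair is classical: resamples of size $o(\sqrt N)$ rarely repeat an observation, so they behave like new samples. See Politis and Romano (1994) and Bickel et al. (1997). Our last proof step averages over disjoint blocks, a device of Hoeffding (1963). Blanc (2023) develops the related principle that choices made from small subsamples introduce little bias.

The counterexample is related to the known fact that a 95% confidence interval captures an independent replicate estimate less than 95% of the time (Cumming and Maillardet, 2006). We know of no earlier refutation or correction of LL's theorem.

## 4 Theoretical Results

We retain two of LL's assumptions. Tuning parameters may depend on $n$, and limits are as $n\to\infty$.

**Assumption 1 (Consistency).** $\sup_{\omega\in\Omega}|\hat t_\omega(\mathbf X)-t|\to0$ in probability.

**Assumption 2 (Attainable Level).** The functions $c_n$ are equicontinuous on $\Omega$ and converge pointwise to a function $c$. The equation $c(\omega)=\gamma$ has a unique solution $\omega^*\in\Omega$.

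**Remark 1.** These are (LL4) and (LL5), the latter for a single level. We state explicitly that the limit $c$ exists, which LL's proof takes as part of (LL5). Neither (LL2) nor (LL3) is used.

Let $\mathbf S'$ be an i.i.d. sample of size $l$ from $P_\theta$, independent of $\mathbf X_1$. Define
$$r(\omega)=\mathbb P\big[I_\omega(\mathbf S')\ne\mathbf 1\{t\in C_\omega(\mathbf S')\}\big],\qquad R=\sum_{\omega\in\Omega_l}\Big\{\frac1B+\frac{4l^2}{N}+2r(\omega)\Big\}.$$
Thus $r(\omega)$ is the probability that using the estimate in place of $t$ changes one coverage verdict.

**Theorem 1 (Nominal Coverage).** *Suppose Assumption 2 holds, $l\to\infty$, $\epsilon\to0$ and $R\to0$. Then the procedure of Section 3 satisfies (P). It also satisfies (J) if $\Omega$ is finite or $mN/n\to0$.*

Consistency alone ensures that these tuning conditions can be met.

**Corollary 1 (No Rate Assumptions).** *Suppose Assumptions 1 and 2 hold. Let $N,B\to\infty$ and $\epsilon\to0$, with $N=o(n)$ if $\Omega$ is an interval. Let $\tau\to0$ slowly enough that*
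$$\sup_{\omega\in\Omega}\mathbb P\{|\hat t_\omega(\mathbf X_1)-t|>\tau\}\to0,$$
*as Assumption 1 permits. Then there is a sequence $\bar l_n\to\infty$ such that (P) and (J) hold whenever $l\to\infty$ and $l\le\bar l_n$.*

In root-$n$ problems the tuning is explicit.

**Corollary 2 (Explicit Tuning).** *Suppose $\Omega$ is finite and Assumption 2 holds. For each $\omega\in\Omega$, suppose that $\sqrt n\{\hat t_\omega(\mathbf X)-t\}=O_P(1)$, and that $\sqrt n\{L_\omega(\mathbf X)-t\}$ and $\sqrt n\{U_\omega(\mathbf X)-t\}$ have limit laws with no atom at zero. Run LL's Algorithm 2, changing only the resample size to $l$. If $l,B\to\infty$ and $l^2/n\to0$, then (P) and (J) hold.*

## 5 Two Examples: One and Two Exponential Rates

We return to the original procedure. In both examples the parameters are positive with true values 1, the target is $h(\theta)=\theta_1$, and credible intervals are equal-tailed. Let $d$ be the number of parameters. For a sample of size $l$, put $s=l\omega$. Gamma laws are written with shape and rate.

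### 5.1 One Rate

Let $d=1$. Observe copies of an exponential variable $Y$ with rate $\theta_1$, and use the prior density $e^{-\theta_1}$. Mean-field VB returns the exact fractional posterior, $\mathrm{Ga}(1+s,1+s\bar y)$.

### 5.2 Two Rates

Let $d=2$. Observe copies of $(Y,V)$, whose coordinates are independent exponentials with rates $\theta_1$ and $\theta_1\theta_2$. Use the proper prior density $\theta_1e^{-\theta_1-\theta_1\theta_2}$. Here mean-field VB halves the posterior variance of $\theta_1$. As Section 7 verifies, the variational law of $\theta_1$ in both examples is
$$\mathrm{Ga}\big(d(1+s),\,d(1+s\bar y)\big).\tag{4}$$

### 5.3 Failure of the Original Procedure

To check (LL3) in the supremum norm over $\mathcal F$ itself, we choose convenient coordinates for the data. Let $\psi(y)=\int_y^\infty e^{-w}w^{-1}dw$. Record $X=\psi(Y)$ when $d=1$, and $X=(\psi(Y),e^{-V})$ when $d=2$. These one-to-one transformations change no posterior and no algorithm. The true Lebesgue density of $X$ is $e^{-y}/|\psi'(y)|=y$, so $f_\omega(X)=Y^\omega$.

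With $\Phi$ the standard normal distribution function, put
$$z=\Phi^{-1}(1-\alpha/2),\qquad a(\omega)=\frac{z}{\sqrt{d\omega}},\qquad G_\omega(x)=\Phi(x+a(\omega))-\Phi(x-a(\omega)).$$

**Theorem 2 (Counterexamples).** *Whenever $1/d\in\Omega$, both examples satisfy (LL1)–(LL5), with $c(\omega)=2\Phi(a(\omega))-1$ and $\omega^*=1/d$. For every $\gamma\in(0,1)$, the following hold as $n,B\to\infty$.*

*(a) For fixed $\omega$, $\hat c(\omega)$ converges in law to the nonconstant variable $G_\omega(D)$, where $D\sim\mathcal N(0,2)$.*

*(b) Let $d=1$. Run Algorithm 1 with any fixed positive step sizes, $\epsilon\le\gamma/2$, and a budget of at least two iterations. Then (P) fails, and $\liminf\mathbb P\{t\in C_{\hat\omega}(\mathbf X)\}>\gamma$.*

*(c) Let $d=2$. Run Algorithm 2 on any grid containing $1/2$ and another point. Then (P) fails. If $1/2$ is the smallest grid point, then also $\limsup\mathbb P\{t\in C_{\hat\omega}(\mathbf X)\}<\gamma$.*

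*(d) In either example, (P) fails for an exact minimizer of $|\hat c-\gamma|$ over $[\delta,1]$, where $\delta<1/d$, computed from one split and one set of resamples.*

**Remark 2.** Part (a) also refutes LL's Theorem 1 and Corollary 1, which assert that $\hat c$ is consistent. The limit has mean $2\Phi(a(\omega)/\sqrt3)-1$. An interval with true coverage 95% therefore has average estimated coverage of about 74%.

**Remark 3.** LL compare smoothed indicators as $n\to\infty$ at a fixed sigmoid slope $k$, and then let $k\to\infty$. These limits cannot be interchanged. At fixed $k$, both endpoints and the point estimate converge to $t$ in our examples. Every smoothed indicator then tends to $\sigma(0)^2=1/4$, whatever the coverage.

**Remark 4.** In (LL3), the endpoints must be allowed to depend on the sample size as well as on the empirical measure. Duplicating the data preserves that measure but has the effect of doubling $\omega$. Endpoints free of the sample size would thus give $C_{\omega/2}=C_\omega$, contradicting uniqueness in (LL5) on $[\delta,1]$ for $\delta\le1/4$. We verify (LL3) uniformly in the sample size.

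## 6 Discussion

Short resamples give wide intervals, against which the error of the reference estimate is negligible. They also rarely overlap, which reduces the consistency proof to a second-moment calculation.

In the generality of Corollary 1, the admissible rates for $\tau$ and $l$ depend on the model and on $\theta$. We do not provide a universal tuning rule there. Corollary 2 provides one under additional conditions. Our counterexamples concern the asymptotic theorem, and we draw no conclusion about LL's finite-sample experiments.

## 7 Proof

### 7.1 The Corrected Theorem

**Lemma 1.** *For each $\omega\in\Omega_l$,*
$$\mathbb E\{\tilde c(\omega)-c_l(\omega)\}^2\le\frac1B+\frac{4l^2}N+2r(\omega).$$

*Proof.* Suppress $\omega$, and assume $B\ge2$, since the bound is trivial otherwise. The resamples $\mathbf S_1,\mathbf S_2$ use $2l$ independent draws from $N/2$ indices. Some index repeats with probability at most $\binom{2l}2/(N/2)\le4l^2/N$.

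Replace every repeated draw by a new observation from $P_\theta$. This gives independent i.i.d. samples $\mathbf S_1',\mathbf S_2'$, also independent of $\mathbf X_1$. The indicators $J_b=\mathbf 1\{t\in C(\mathbf S_b')\}$ are independent with mean $c_l$. Writing $I_b=I(\mathbf S_b)$, we have
$$\mathbb P\{(I_1,I_2)\ne(J_1,J_2)\}\le4l^2/N+2r.$$
The values of $(x-c_l)(y-c_l)$ on $\{0,1\}^2$ differ by at most 1, and $\mathbb E(J_1-c_l)(J_2-c_l)=0$. Hence $\mathbb E(I_1-c_l)(I_2-c_l)\le4l^2/N+2r$. This bounds each off-diagonal term in the expanded square. The diagonal terms contribute at most $1/B$. ∎

*Proof of Theorem 1.* Equicontinuity and pointwise convergence on the compact set $\Omega$ imply that $c_n\to c$ uniformly and that $c$ is continuous. Lemma 1 gives $\mathbb E\max_{\Omega_l}|\tilde c-c_l|^2\le R$. Therefore $\Delta=\max_{\Omega_l}|\tilde c-c|\to0$ in probability. Since $\operatorname{dist}(\omega^*,\Omega_l)\to0$, (3) yields
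$$|c(\hat\omega)-\gamma|\le\min_{\Omega_l}|c-\gamma|+2\Delta+\epsilon\xrightarrow{P}0.$$
Uniform convergence of $c_n$ now gives (P).

If $\Omega$ is finite, uniqueness of $\omega^*$ forces $\mathbb P(\hat\omega=\omega^*)\to1$, and (J) follows.

Suppose instead that $mN/n\to0$. Choose $K=\lfloor n/N\rfloor$ disjoint blocks of size $N$ uniformly at random, and calibrate independently on each. The $K$ outputs are i.i.d., and each has the same joint law with $\mathbf X$ as $\hat\omega$. Let $p$ be their common mass function and $\hat p$ their empirical mass function. Then
$$\mathbb P\{t\in C_{\hat\omega}(\mathbf X)\}-\mathbb E c_n(\hat\omega)=\mathbb E\sum_{\omega\in\Omega_l}\mathbf 1\{t\in C_\omega(\mathbf X)\}\{\hat p(\omega)-p(\omega)\}.$$
The absolute value is at most $\sum_\omega\sqrt{p(\omega)/K}\le\sqrt{m/K}\to0$. Also $\mathbb E c_n(\hat\omega)\to\gamma$, by (P) and boundedness. This proves (J). ∎

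*Proof of Corollary 1.* By the triangle inequality and closedness of the intervals,
$$r(\omega)\le\mathbb P\{|\hat t_\omega(\mathbf X_1)-t|>\tau\}+\mathbb P\{0<\operatorname{dist}(t,C_\omega(\mathbf S'))\le2\tau\}.$$
Hold $l$ fixed. The first term tends to zero by the choice of $\tau$. The second does too, because the law of $\mathbf S'$ is fixed and the events shrink to the empty set. Thus $R\to0$ for each fixed $l$. When $\Omega$ is an interval, also $mN/n\to0$.

Choose $n_1<n_2<\cdots$ so that these quantities are at most $1/j$ for all $l\le j$ and $n\ge n_j$. Set $\bar l_n=j$ for $n_j\le n<n_{j+1}$, and apply Theorem 1. ∎

*Proof of Corollary 2.* Here $N=n$ and $\tau=\epsilon=0$. The two verdicts defining $r(\omega)$ differ only if an endpoint lies between $t$ and $\hat t_\omega(\mathbf X_1)$. In that case
$$\sqrt l\,\min\{|L_\omega(\mathbf S')-t|,|U_\omega(\mathbf S')-t|\}\le\sqrt l\,|\hat t_\omega(\mathbf X_1)-t|.$$
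The right side is $o_P(1)$, and neither endpoint limit has an atom at zero. Hence $r(\omega)\to0$, so $R\to0$ and Theorem 1 applies. ∎

### 7.2 The Counterexamples

Besides the Lindeberg central limit theorem, we use three standard facts.

- **(F1)** A class of measurable square-integrable functions indexed by a bounded real interval is Donsker if $|f_\omega-f_{\omega'}|\le|\omega-\omega'|F$ for a square-integrable $F$ (van der Vaart, 1998, Example 19.7).
- **(F2)** For $l$ i.i.d. observations of variance 1, let $\bar y^*$ be the mean of a bootstrap resample of size $l$. The conditional distribution function of $\sqrt l(\bar y^*-\bar y)$ converges uniformly to $\Phi$, almost surely (Bickel and Freedman, 1981, Theorem 2.1).
- **(F3)** The empirical distribution function $F_B$ of $B$ i.i.d. draws from $F$ satisfies $\mathbb P(\|F_B-F\|_\infty>x)\le2e^{-2Bx^2}$ (Massart, 1990).

*Proof of Theorem 2.*

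**Step 1: The variational law.** For $d=2$, put $u=1+s$, $\beta=1+s\bar y$ and $\beta'=1+s\bar v$. The fractional posterior is proportional to
$$\theta_1^{2u-1}\theta_2^{u-1}e^{-\beta\theta_1-\beta'\theta_1\theta_2}.$$
Under it, $\theta_1$ and $\theta_1\theta_2$ are gamma variables and have exponential moments. A product law $q_1q_2$ at finite Kullback–Leibler divergence therefore has finite means $\mu_1,\mu_2$. Up to a constant, its divergence is
$$\begin{aligned}&\mathrm{KL}\{q_1\|\mathrm{Ga}(2u,2u/\mu_1)\}+\mathrm{KL}\{q_2\|\mathrm{Ga}(u,u/\mu_2)\}\\&\quad+\{\beta\mu_1-u\log\mu_1\}+\{\beta'\mu_1\mu_2-u\log(\mu_1\mu_2)\}.\end{aligned}$$
The unique minimizer has these two gamma factors, with $\mu_1=u/\beta$ and $\mu_1\mu_2=u/\beta'$. This proves (4).

For either $d$, let $\lambda=s/(1+s)$. Let $g_-<g_+$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of $\mathrm{Ga}(d(1+s),d(1+s))$. Then
$$\hat t_\omega=\frac1{1+\lambda(\bar y-1)},\qquad C_\omega=[g_-\hat t_\omega,\ g_+\hat t_\omega].\tag{5}$$
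Put $Z(\mathbf S)=\sqrt l(\bar y-1)$ and $A_l^\pm(\omega)=\sqrt l(g_\pm-1)/\lambda$. Since $t=1$,
$$t\in C_\omega(\mathbf S)\iff A_l^-(\omega)\le Z(\mathbf S)\le A_l^+(\omega).\tag{6}$$
The normal limit of the gamma law gives $g_\pm=1\pm z/\sqrt{ds}+o(s^{-1/2})$ as $s\to\infty$. Thus, for every $\delta>0$,
$$e_l:=\max_\pm\sup_{\delta\le\omega\le1}|A_l^\pm(\omega)\mp a(\omega)|\to0.\tag{7}$$
For a finite grid, we take $\delta$ to be its smallest point.

**Step 2: The assumptions.** By (5), $\sup_\omega|1/\hat t_\omega-1|\le|\bar y-1|$. This gives (LL1) and (LL4).

For (LL2), apply (F1) with $F=(1+Y)|\log Y|$. Continuity of $Y^\omega$ in $\omega$ reduces suprema over any subclass of differences to countable suprema, which gives the required measurability.

For (LL3), note that $\bar y$ is the integral of $f_1$ against the empirical measure. Evaluation at $f_1$ is linear and continuous on $\ell^\infty(\mathcal F)$. We have $0<\lambda<1$, and $0<g_\pm\le2/\alpha$ by Markov's inequality. By (5), $\sigma(1-L_\omega)\sigma(U_\omega-1)$ therefore has bounded first and second derivatives in $\bar y\in[1/2,3/2]$, uniformly in $\omega$ and $l$. Taylor's theorem gives Fréchet differentiability, and hence Hadamard differentiability, for every slope $k$.

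For (LL5), the variable $W=Z(\mathbf X)$ has a density and $A_n^\pm$ are continuous in $\omega$. So (6) shows that each $c_n$ is continuous. By (7) and the central limit theorem, $c_n\to c=2\Phi(a)-1$ uniformly on every $[\delta,1]$. The family is therefore equicontinuous at each point of $(0,1]$. The limit is strictly decreasing and equals $\gamma$ exactly at $1/d$, for every $\gamma$.

**Step 3: The coverage estimate.** Take $l=n/2$. For a split, write $Z_j=Z(\mathbf X_j)$ and $D_n=Z_1-Z_2$. By (5),
$$\hat t_\omega(\mathbf X_1)\in C_\omega(\mathbf S_b)\iff Z(\mathbf S_b)-Z_2\in[A_l^-+g_-Z_1-Z_2,\ A_l^++g_+Z_1-Z_2].$$
The endpoints on the right equal $D_n\mp a(\omega)+o_P(1)$, uniformly on $[\delta,1]$. By (F2), and (F3) applied conditionally, the empirical distribution function of the variables $Z(\mathbf S_b)-Z_2$ converges uniformly to $\Phi$ in probability. Hence, for one split and its resamples,
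$$\sup_{\delta\le\omega\le1}|\hat c(\omega)-G_\omega(D_n)|\xrightarrow{P}0.\tag{8}$$

Encode the split by balanced signs $\xi_i\in\{-1,1\}$. Then
$$W=n^{-1/2}\sum_i(Y_i-1),\qquad D_n=(2/n)^{1/2}\sum_i\xi_i(Y_i-1).$$
Let $D_n'$ come from an independent split with signs $\xi_i'$. We have $\sum\xi_i=\sum\xi_i'=0$. Also $\mathbb E\xi_i\xi_j=-1/(n-1)$ for $i\ne j$, so
$$\mathbb E\Big(n^{-1}\sum_i\xi_i\xi_i'\Big)^2=\frac1{n-1}.$$
Given the signs, the covariance matrix of $(W,D_n,D_n')$ thus tends in probability to $\operatorname{diag}(1,2,2)$. All coefficients are $O(n^{-1/2})$, so Lindeberg's theorem gives
$$(W,D_n,D_n')\Rightarrow\mathcal N\big(0,\operatorname{diag}(1,2,2)\big).\tag{9}$$
The function $G_\omega$ is positive, continuous and vanishes at infinity. Together with (8) and (9), this proves (a).

**Step 4: Algorithm 1.** Every update decreases $\omega$ or leaves it at $\delta$, so always $a(\hat\omega)\ge a(1)=z$. Choose $M$ such that $G_1(x)<\gamma/4$ for $|x|>M$. Let $H=\{|D_n|>M\}$, where $D_n$ comes from the first split. By (9), $\mathbb P(H)\to\rho>0$.

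On $H$, outside an event of vanishing probability, (8) gives $\hat c(1)<\gamma/2$. The algorithm then updates, and
$$\hat\omega\le\omega':=\max(\delta,e^{-\kappa_0\gamma/2})<1.$$
Since $c(\omega')>\gamma$, statement (P) fails. Moreover, (6), (7) and (9) give
$$\begin{aligned}\mathbb P\{t\in C_{\hat\omega}(\mathbf X)\}&\ge\mathbb P(|W|\le z-e_n)+\mathbb P\big(H,\ z<|W|\le a(\omega')-e_n\big)-o(1)\\&\longrightarrow\gamma+\rho\{c(\omega')-\gamma\}>\gamma.\end{aligned}$$
This proves (b).

**Step 5: Algorithm 2.** Fix a grid point $\omega'\ne1/2$. Let $D_n$ and $D_n'$ come from the splits used at $1/2$ and $\omega'$, respectively. Choose a nonempty open interval $Q$ and $\eta>0$ with $\eta\le G_{\omega'}\le\gamma$ on $Q$. Choose $M$ such that $G_{1/2}(x)\le\eta/2$ for $|x|>M$.

The event $H=\{|D_n|>M,\ D_n'\in Q\}$ has limiting probability $\rho>0$. On it, (8) gives
$$|\hat c(\omega')-\gamma|\le\gamma-\eta+o_P(1),\qquad|\hat c(1/2)-\gamma|\ge\gamma-\eta/2-o_P(1).$$
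Thus $\mathbb P(H,\hat\omega=1/2)\to0$. Since the grid is finite, (P) fails.

Now suppose $1/2$ is the smallest grid point, and let $\omega''$ be the next. Then $a(\hat\omega)\le z$ always, and $a(\hat\omega)\le a(\omega'')$ whenever $\hat\omega\ne1/2$. Therefore
$$\begin{aligned}\mathbb P\{t\in C_{\hat\omega}(\mathbf X)\}&\le\mathbb P(|W|\le z+e_n)-\mathbb P\big(H,\ a(\omega'')+e_n<|W|\le z\big)+o(1)\\&\longrightarrow\gamma-\rho\{\gamma-c(\omega'')\}<\gamma.\end{aligned}$$
This proves (c).

**Step 6: Exact minimization.** Fix $\omega'\in(\delta,1/d)$ and a compact interval $Q$ of positive length on which $G_\delta<\gamma$. The function $G_\omega(x)$ is strictly decreasing in $\omega$. For $x\in Q$ and $\omega\ge\omega'$, it follows that
$$|G_\omega(x)-\gamma|-|G_\delta(x)-\gamma|\ge\min_Q(G_\delta-G_{\omega'})>0.$$
By (8), $\mathbb P(D_n\in Q,\ \hat\omega\ge\omega')\to0$. But $\mathbb P(D_n\in Q)$ has a positive limit and $c(\omega')>\gamma$. So (P) fails, which proves (d). ∎

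## References

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics* 9, 1196–1217.

Bickel, P. J., Götze, F. and van Zwet, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statistica Sinica* 7, 1–31.

Blanc, G. (2023). Subsampling suffices for adaptive data analysis. arXiv:2302.08661.

Cumming, G. and Maillardet, R. (2006). Confidence intervals and replication: where will the next mean fall? *Psychological Methods* 11, 217–227.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Liu, J. and Li, M. (2025). Bend to mend: toward trustworthy variational Bayes with valid uncertainty quantification. arXiv:2512.22655, version of December 2025.

Loh, W.-Y. (1987). Calibrating confidence coefficients. *Journal of the American Statistical Association* 82, 155–162.

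Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Annals of Statistics* 22, 2031–2050.

Sugasawa, S. (2026). Fast calibration of generalized posteriors via Dirichlet reweighting. arXiv:2610.35187.

Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. *Biometrika* 106, 479–486.

Tanaka, M. (2026). Learning rate selection for generalized posteriors via infinitesimal-jackknife variance matching. arXiv:2610.39684.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, Y. and Blei, D. M. (2019). Frequentist consistency of variational Bayes. *Journal of the American Statistical Association* 114, 1147–1161.

Yang, Y., Pati, D. and Bhattacharya, A. (2020). $\alpha$-variational inference with statistical guarantees. *Annals of Statistics* 48, 886–905.
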